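# DOMAINS OF $n$-CYCLICALLY MONOTONE OPERATORS AND THE DOM-DOM CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show that the domain of a maximal monotone operator can limit its order of cyclic monotonicity, and that the limit can occur at any order. Let $E$ be the product of two infinite dimensional Banach spaces $X$ and $Y$. If $E$ is reflexive then, for each $n\ge2$, some $n$-cyclically monotone, maximal monotone operator on $E$ has a domain that is not the domain of any $(n+1)$-cyclically monotone, maximal monotone operator. Whether or not $E$ is reflexive, there is a set that is the domain of an $n$-cyclically monotone, maximal monotone operator for every $n$, but is not the domain of a subdifferential. Each of these sets meets every translate of $Y$. However, if it contains $D(\partial f)$, with $f$ proper, convex and lower semicontinuous, then $\operatorname{dom}f+Y$ is not absorbing. So, even in Hilbert space, Simons's dom-dom constraint qualification for operators cannot be reduced to the one for convex functions by passing to smaller domains.

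## INTRODUCTION

Simons [16] developed two parallel theories of constraint qualifications, one for maximal monotone operators and one for convex functions. Our aim is to show, by examples, that the first cannot be reduced to the second through a comparison of domains. In fact, there are infinitely many distinct levels between the two.

Let $E$ be a real Banach space. The graph and domain of $S\colon E\to2^{E^*}$ are denoted by $G(S)$ and $D(S)$. Given an integer $n\ge2$, we call $S$ *$n$-cyclically monotone* if
$$(z_1,z_1^*),\dots,(z_n,z_n^*)\in G(S)\implies\sum_{i=1}^n\langle z_{i+1}-z_i,z_i^*\rangle\le0 .$$
In all such sums the indices are read cyclically. The case $n=2$ is monotonicity. Since points may be repeated, the condition becomes stronger as $n$ increases. Let $\Gamma(E)$ be the set of proper, convex, lower semicontinuous functions on $E$. By Rockafellar [14], the subdifferentials of these functions are exactly the maximal monotone operators that are $n$-cyclically monotone for all $n$.

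If $S$ is monotone with nonempty graph, Coodey and Simons [6] define
$$\chi_S(w):=\sup\frac{\sum_ia_i\langle w-z_i,z_i^*\rangle}{1+\|\sum_ia_iz_i\|}.$$
The supremum is over all finite families $(z_i,z_i^*)\in G(S)$ and weights $a_i\ge0$ with sum $1$. By [16], Lemma 9, $\chi_S\in\Gamma(E)$ and
$$D(S)\subset\operatorname{dom}\chi_S.\tag{0.1}$$
A set is *absorbing* if its positive multiples cover $E$. It is proved in [16], Corollary 20, that two maximal monotone operators on a reflexive space have a maximal monotone sum under the *dom-dom constraint qualification*
$$\operatorname{dom}\chi_{S_1}-\operatorname{dom}\chi_{S_2}\text{ is absorbing.}\tag{0.2}$$
For $f_1,f_2\in\Gamma(E)$, the corresponding condition is
$$\operatorname{dom}f_1-\operatorname{dom}f_2\text{ is absorbing.}\tag{0.3}$$
By [16], Theorem 36, (0.3) makes $D(\partial f_1)-D(\partial f_2)$ a neighborhood of $0$. The analogous passage from (0.2) to the domains of the operators is the subject of [17], and rests on the operator theory of [16].

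This suggests an improvement of (0.1). Given a maximal monotone $S$, can $\chi_S$ be replaced by a function $f\in\Gamma(E)$ such that
$$D(\partial f)\subset D(S)\subset\operatorname{dom}f\,?\tag{0.4}$$
If so, the theorem for functions would show at once that $D(S_1)-D(S_2)$ is a neighborhood of $0$ whenever its convex hull is absorbing. For that purpose it would even suffice to find, for the given pair, $f_1,f_2\in\Gamma(E)$ such that
$$D(\partial f_1)\subset D(S_1),\quad D(\partial f_2)\subset D(S_2)\quad\text{and (0.3) holds.}\tag{0.5}$$

The classical results on domains give no reason to doubt this. Minty's near convexity theorem in finite dimensions [11] and Rockafellar's virtual convexity theorem in reflexive spaces [15] apply equally to all maximal monotone operators. If $D(S)$ has nonempty interior, then that interior is convex [13], and so is the domain of the subdifferential of a barrier function. A single-valued linear maximal monotone operator $S$ on a Hilbert space has the same domain as the subdifferential $(S^*S)^{1/2}$. Moffat, Moursi and Wang [12] ask which nearly convex subsets of $\mathbb R^d$ are domains of subdifferentials or of maximal monotone operators, and realize several families of them by subdifferentials. Finally, Asplund [1] separated the orders of cyclic monotonicity by rotations of the plane (see also [3]), but these operators all have the same domain.

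Write $\mathcal D_n(E)$ for the family of domains of those maximal monotone operators on $E$ that are $n$-cyclically monotone, and put $\mathcal D_\partial(E):=\{D(\partial f):f\in\Gamma(E)\}$. We shall prove in Corollary 14 that
$$\mathcal D_2(E)\supsetneq\mathcal D_3(E)\supsetneq\mathcal D_4(E)\supsetneq\cdots\supsetneq\bigcap_{n\ge2}\mathcal D_n(E)\supsetneq\mathcal D_\partial(E)\tag{0.6}$$
whenever $E$ contains an isomorphic copy of the product of two infinite dimensional reflexive spaces. This includes every infinite dimensional Hilbert space. The strictness of the last inclusion does not need reflexivity. We know of no earlier result that distinguishes the families $\mathcal D_n(E)$ from one another.

The main result, Theorem 12, is stronger than (0.6), since it also excludes operators with smaller domains. On a product $X\times Y$ of infinite dimensional spaces, it gives a pair with $D(S_1)-D(S_2)=X\times Y$ for which (0.5) is impossible, and (0.4) is impossible for $S_1$. Here $S_1$ is $n$-cyclically monotone for a prescribed $n$, and $S_2$ is the normal cone of $Y$. In the reflexive case, (0.2) is lost as soon as $S_1$ is replaced by an $(n+1)$-cyclically monotone, maximal monotone operator with domain inside $D(S_1)$. All our sets are images of one linear subspace, itself the domain of a subdifferential, under $C^1$ diffeomorphisms arbitrarily close to the identity.

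Here is the plan of the proof. Lemmas 1–3 show that a triangular, $n$-cyclically monotone $d\times d$ matrix with bounded diagonal can have norm about $d^{2/n}$, and essentially no more. Theorem 6 transfers this exponent to nonlinear maps. It uses a box whose sides decrease geometrically, on which the rescaled mean Jacobian of *any* bounded map is almost triangular. Lemma 9 encodes a sequence of the resulting finite dimensional examples in the domain of one operator. In Theorem 12, a category argument recovers one of these examples from any competing operator, using only its domain and the dom-dom condition.

Several ideas are borrowed. Lemma 1 is due to Asplund [1]. The matrices in Lemma 2 are the classical matrices of fractional summation, and Lemma 3 uses a type of resolvent argument familiar from the theory of Volterra operators [8]. The combination of a lacunary diagonal matrix with a Toeplitz matrix is in the spirit of McIntosh [10]. Definition 4 is modeled on the control functions of Veselý and Zajíček [18]. Our bounds on multipliers come from the generalized uniform boundedness theorem of [16], and the use of a translated duality map comes from [16], Remark 21.

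## TRIANGULAR SECTORIAL MATRICES

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the associated norm of a matrix. For $0<\theta\le\pi/2$, let $\Sigma_\theta$ be the closed sector $\{re^{\mathrm it}:r\ge0,\ |t|\le\theta\}$. If $A$ is a real $d\times d$ matrix and $\zeta\in\mathbb C^d$, put $A[\zeta]:=\bar\zeta^{\mathsf T}A\zeta$. We call $A$ *$\theta$-sectorial* if $A[\zeta]\in\Sigma_\theta$ for all $\zeta$. This property passes to sums, to principal submatrices, and from $A$ to $LAL$ when $L$ is real and diagonal.

**Lemma 1.** *A real matrix $A$ is $n$-cyclically monotone if and only if it is $\pi/n$-sectorial.*

*Proof.* The case $n=2$ is clear, so let $n\ge3$ and $\omega:=e^{2\pi\mathrm i/n}$. Expand $u_1,\dots,u_n\in\mathbb R^d$ as $u_j=\sum_{s=0}^{n-1}\omega^{sj}\zeta_s$. Then
$$\sum_j\langle u_j-u_{j+1},Au_j\rangle=n\sum_{s=1}^{n-1}(1-\omega^{-s})A[\zeta_s].$$
The argument of $1-\omega^{-s}$ is $\pi/2-\pi s/n$. So if $A$ is $\pi/n$-sectorial, every term on the right has nonnegative real part.

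Conversely, take $\zeta_1=\zeta$, $\zeta_{n-1}=\bar\zeta$ and the other $\zeta_s$ equal to $0$. This gives $\operatorname{Re}\big((1-\omega^{-1})A[\zeta]\big)\ge0$. Replacing $\zeta$ by $\bar\zeta$ gives the same inequality for $\overline{A[\zeta]}$. Together they say that $A[\zeta]\in\Sigma_{\pi/n}$. $\square$

**Lemma 2.** *Let $0<\gamma<1$. There exists $c>0$ with the following property. For every $d\ge1$ there is an upper triangular, $\gamma\pi/2$-sectorial $d\times d$ matrix $B$, with entries in $[0,1]$, such that*
$$\langle\xi,B\xi\rangle\ge c|\xi|^2\quad\text{and}\quad\langle\xi,B\xi\rangle\ge c\,d^{\gamma-1}\Big(\sum_j\xi_j\Big)^2\qquad(\xi\in\mathbb R^d).\tag{2.1}$$

*Proof.* The function $\beta(t):=(1-e^{\mathrm it})^{-\gamma}$ is integrable on $[-\pi,\pi]$. Its Fourier coefficients are $b_l=0$ for $l<0$, $b_0=1$, and $b_l=\gamma(\gamma+1)\cdots(\gamma+l-1)/l!\in(0,1]$ for $l>0$. Put $B_{ij}:=b_{j-i}$ and $\hat\zeta(t):=\sum_{j=1}^d\zeta_je^{-\mathrm ijt}$. Then
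$$B[\zeta]=\frac1{2\pi}\int_{-\pi}^\pi\beta(t)|\hat\zeta(t)|^2\,dt .$$
Since $\beta$ takes its values in $\Sigma_{\gamma\pi/2}$, $B$ is $\gamma\pi/2$-sectorial. Moreover, $\operatorname{Re}\beta(t)\ge\cos(\gamma\pi/2)|t|^{-\gamma}$, so the first inequality in (2.1) follows from Parseval's identity.

Let $\mathbf 1:=(1,\dots,1)$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$\Big(\sum_j\xi_j\Big)^2\le\frac1{4\pi^2}\int_{-\pi}^\pi|t|^{-\gamma}|\hat\xi(t)|^2\,dt\int_{-\pi}^\pi|t|^{\gamma}|\hat{\mathbf 1}(t)|^2\,dt .$$
As $|\hat{\mathbf 1}(t)|\le\min(d,\pi/|t|)$, the last integral is at most a constant multiple of $d^{1-\gamma}$. This gives the second inequality. $\square$

The matrix $B$ has unit diagonal and norm at least $cd^\gamma$. The next lemma shows that a smaller angle forces a smaller exponent.

**Lemma 3.** *Let $0<\kappa<1$ and $0<\theta<\kappa\pi/2$. There exists $C>0$ such that, for all $d\ge1$ and $\mu>0$, every upper triangular, $\theta$-sectorial $d\times d$ matrix $N$ with diagonal entries in $(0,\mu]$ satisfies $\|N\|\le C\mu d^\kappa$.*

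*Proof.* Put $\phi:=\kappa\pi/2$, $C_0:=1/\sin(\phi-\theta)$ and $R(\lambda):=\lambda(\lambda I-N)^{-1}$. For a unit vector $\zeta$,
$$|(\lambda I-N)\zeta|\ge|\lambda-N[\zeta]|\ge\operatorname{dist}(\lambda,\Sigma_\theta).$$
Hence
$$\phi\le|\arg\lambda|\le\pi\implies\|R(\lambda)\|\le C_0.\tag{3.1}$$
Let $a_1,\dots,a_d$ be the diagonal entries of $N$, and define
$$g(\lambda):=\prod_{j=1}^d\frac{\lambda^{1/\kappa}-a_j^{1/\kappa}}{\lambda^{1/\kappa}+a_j^{1/\kappa}}\qquad(\lambda\in\Sigma_\phi).$$
Since $\operatorname{Re}\lambda^{1/\kappa}\ge0$ on $\Sigma_\phi$, we have $|g|\le1$. Since $\det(\lambda I-N)=\prod_j(\lambda-a_j)$, the singularities of $gR$ are removable. Thus $gR$ is continuous on $\Sigma_\phi$, holomorphic inside, and tends to $I$ at infinity. By (3.1) and the maximum principle, $\|gR\|\le C_0$ on $\Sigma_\phi$.

Let $\rho:=\mu(4d)^\kappa$. If $\lambda\in\Sigma_\phi$ and $|\lambda|=\rho$, then each factor of $g(\lambda)$ has modulus at least $(4d-1)/(4d+1)\ge1-1/(2d)$, and so $|g(\lambda)|\ge1/2$. With (3.1), this gives $\|R\|\le2C_0$ on the whole circle $|\lambda|=\rho$. The circle encloses the spectrum of $N$, so
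$$\|N\|=\Big\|\frac1{2\pi\mathrm i}\oint_{|\lambda|=\rho}R(\lambda)\,d\lambda\Big\|\le2C_0\rho.\qquad\square$$

## CONTROLLING A PLANE WAVE

**Definition 4.** For $k\in C^1(\mathbb R^d)$, put
$$r_k(u,u'):=k(u')-k(u)-\langle u'-u,\nabla k(u)\rangle .$$
A map $T\colon\mathbb R^d\to\mathbb R^d$ *$n$-controls* $k$ if, for all $u_1,\dots,u_n\in\mathbb R^d$,
$$\sum_i\langle u_{i+1}-u_i,Tu_i\rangle+\sum_i|r_k(u_i,u_{i+1})|\le0.\tag{4.1}$$

By repeating points, $T$ then $n'$-controls $k$ whenever $2\le n'\le n$. We shall use the fact that, for a symmetric matrix $A_0$,
$$\sum_i\langle u_{i+1}-u_i,A_0u_i\rangle=-\tfrac12\sum_i\langle u_{i+1}-u_i,A_0(u_{i+1}-u_i)\rangle.\tag{4.2}$$
In particular, each $k\in C_c^\infty(\mathbb R^d)$ is $n$-controlled, for all $n$, by a large multiple of the identity. We need controls that are uniformly small, and begin with a way of truncating a linear one.

**Lemma 5.** *Let $A$ be a matrix with positive definite symmetric part that $n$-controls $k\in C^1(\mathbb R^d)$. Let $P$ be a closed ball such that*
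$$w\in\operatorname{supp}k\implies Aw\in\operatorname{int}P\ \text{ and }\ Aw\pm\nabla k(w)\in P .$$
*Then some continuous map $T\colon\mathbb R^d\to P$ $n$-controls $k$.*

*Proof.* The symmetric part of $A^{-1}$ is also positive definite. So, for each $u$, there is exactly one $p=:Tu\in P$ such that
$$\langle u-A^{-1}p,p'-p\rangle\le0\qquad(p'\in P),\tag{5.1}$$
and $T$ is continuous. Indeed, for a small fixed $t>0$, $Tu$ is the fixed point of the contraction $p\mapsto\operatorname{proj}_P(p+t(u-A^{-1}p))$.

Write $w:=A^{-1}p$ and $\nu:=u-w$. If $u\in\operatorname{supp}k$, then $p=Au$ solves (5.1), so $\nu=0$. If $w\in\operatorname{supp}k$, then $p\in\operatorname{int}P$, and again $\nu=0$. Consequently, in all cases,
$$k(u)=k(w),\quad\nabla k(u)=\nabla k(w),\quad\langle\nu,\nabla k(w)\rangle=0,\quad p\pm\nabla k(w)\in P .$$
Now take $u_1,\dots,u_n$, with the corresponding $p_i,w_i,\nu_i$. Then
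$$r_k(u_i,u_{i+1})=r_k(w_i,w_{i+1})-\langle\nu_{i+1},\nabla k(w_i)\rangle .$$
Applying (5.1) at $u_{i+1}$ with $p':=p_i\pm\nabla k(w_i)$, and summing, we get
$$\sum_i|\langle\nu_{i+1},\nabla k(w_i)\rangle|\le\sum_i\langle\nu_{i+1},p_{i+1}-p_i\rangle=-\sum_i\langle\nu_{i+1}-\nu_i,p_i\rangle .$$
Hence the left side of (4.1) is at most
$$\sum_i\langle w_{i+1}-w_i,Aw_i\rangle+\sum_i|r_k(w_i,w_{i+1})|\le0.\qquad\square$$

**Theorem 6.** *Let $n\ge2$ and $\varepsilon>0$. There exist $d\ge1$, $k\in C_c^\infty(\mathbb R^d)$ and a continuous map $T\colon\mathbb R^d\to\mathbb R^d$ such that:*

(a) *$|k|$, $|\nabla k|$ and $|T|$ are everywhere at most $\varepsilon$, and $T$ $n$-controls $k$.*

(b) *There is no $(n+1)$-cyclically monotone map $F\colon\{u:|u|\le\varepsilon\}\to\mathbb R^d$ such that $|F|\le1/\varepsilon$ and both $F+\nabla k$ and $F-\nabla k$ are monotone.*

*Proof.* Fix $\kappa$ and $\gamma$ with
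$$\frac2{n+1}<\kappa<\gamma<\frac2n,$$
and put $\theta:=\pi/(n+1)$. Fix $\sigma\in(0,1)$ so small that $\lambda-\sigma\operatorname{Re}\lambda\in\Sigma_{\pi/n}$ for all $\lambda\in\Sigma_{\gamma\pi/2}$. Let $d\ge2$ be even; its value will be chosen at the end. Take $c$ and $B$ from Lemma 2, and put
$$\tau:=d^{-2},\quad L:=\operatorname{diag}(\tau,\tau^2,\dots,\tau^d),\quad A:=L^{-1}BL^{-1},\quad v:=L^{-1}\mathbf 1,$$
$$Q:=\{u\in\mathbb R^d:|u_j|\le\tau^{2j}\text{ for all }j\},\qquad a:=\tfrac12\sigma c\,d^{\gamma-1}.$$
Let $\varphi_0$ be the $C^1$ probability density that vanishes outside $Q$ and is given on $Q$ by
$$\varphi_0(u):=\prod_j\tau^{-2j}\cos^2\frac{\pi u_j}{2\tau^{2j}} .$$

*Step 1: the function and its control.* Write $q(w):=\langle w,Aw\rangle$. From (2.1),
$$q(w)\ge c|w|^2\quad\text{and}\quad\tfrac12\sigma q(w)\ge a\langle v,w\rangle^2.\tag{6.1}$$
By the choice of $\sigma$, the matrix $A-\frac\sigma2(A+A^{\mathsf T})$ is $\pi/n$-sectorial. Lemma 1 and (4.2) therefore give, for all $w_1,\dots,w_n\in\mathbb R^d$,
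$$\sum_i\langle w_{i+1}-w_i,Aw_i\rangle\le-\frac\sigma2\sum_iq(w_{i+1}-w_i).\tag{6.2}$$
Choose a smooth $\psi\colon\mathbb R^d\to[0,1]$ that equals $1$ on $2Q$ and is supported in $3Q$. For $\delta>0$, put
$$k(u):=a\delta^2\psi(u)\cos(\langle v,u\rangle/\delta).$$
As $\delta\to0$ with $d$ fixed, $k$ and $\nabla k$ tend to $0$ uniformly and, uniformly in $u$,
$$\langle w,\nabla^2k(u)w\rangle=-a\psi(u)\cos(\langle v,u\rangle/\delta)\langle v,w\rangle^2+O(\delta)|w|^2 .$$
By (6.1) and the Riemann–Lebesgue lemma, we can fix $\delta$ so that $|k|\le1$, $|\nabla k|\le1$, $|\langle w,\nabla^2k(u)w\rangle|\le\sigma q(w)$ for all $u,w$, and
$$\int\cos^2(\langle v,u\rangle/\delta)\,\varphi_0(u)\,du\ge\frac13.\tag{6.3}$$
Then $|r_k(w,w')|\le\frac\sigma2q(w'-w)$, so (6.2) shows that $A$ $n$-controls $k$.

Since $B$ is upper triangular with entries in $[0,1]$,
$$u\in3Q\implies|(Au)_i|\le3\sum_{j\ge i}\tau^{j-i}\le6\quad\text{for all }i.$$
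Thus Lemma 5 applies to the ball of radius $7\sqrt d$ about $0$. We obtain a continuous map $T$ that $n$-controls $k$ and satisfies
$$|T|\le7\sqrt d.\tag{6.4}$$

*Step 2: the mean Jacobian of a competitor.* Suppose that $M>0$, $F\colon2Q\to\mathbb R^d$ is $(n+1)$-cyclically monotone, $|F|\le M$, and $F\pm\nabla k$ are monotone. We shall prove that
$$M\ge c'd^{1/2+\gamma-\kappa},\tag{6.5}$$
where $c'>0$ does not depend on $d$.

A monotone map on an open subset of $\mathbb R^d$ is continuous almost everywhere (see [20]), so $F$ is measurable. If $\varphi\ge0$ is a $C^1$ function supported in $Q$, define a matrix $H(\varphi)$ by
$$H(\varphi)_{ij}:=-\int F_i\,\partial_j\varphi .$$
This is the derivative at $0$ of the map $x\mapsto\int F(x+u)\varphi(u)\,du$, which is $(n+1)$-cyclically monotone on $Q$. Shrinking cycles to $0$ shows that $H(\varphi)$ is $(n+1)$-cyclically monotone. By Lemma 1, it is $\theta$-sectorial.

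The same reasoning, applied to the monotone maps $F\pm\nabla k$, gives
$$\langle w,H(\varphi)w\rangle\ge\Big|\int\langle w,\nabla^2k(u)w\rangle\varphi(u)\,du\Big|=a\langle v,w\rangle^2\Big|\int\cos(\langle v,u\rangle/\delta)\varphi(u)\,du\Big| .$$
Use this for the two functions $\varphi=\frac12\big(1\pm\cos(\langle v,\cdot\rangle/\delta)\big)\varphi_0$, add, and apply (6.3). The result is $\langle w,H(\varphi_0)w\rangle\ge\frac a3\langle v,w\rangle^2$. So $N:=LH(\varphi_0)L$ is $\theta$-sectorial and
$$\langle\xi,N\xi\rangle\ge\frac a3\Big(\sum_j\xi_j\Big)^2\qquad(\xi\in\mathbb R^d).\tag{6.6}$$
Put $s_j(u):=\pi\tan\big(\pi u_j/(2\tau^{2j})\big)$ on $\operatorname{int}Q$. Direct computation gives
$$N_{ij}=\tau^{i-j}\int F_is_j\varphi_0\quad\text{and}\quad\int s_j^2\varphi_0=\pi^2 .$$
By the Cauchy–Schwarz inequality,
$$\sum_jN_{jj}^2\le\pi^2M^2\qquad\text{and}\qquad|N_{ij}|\le\pi M\tau\quad(i>j).\tag{6.7}$$

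*Step 3: proof of* (6.5). By (6.7), $N$ has a principal submatrix $N'$ of order $d/2$ whose diagonal entries lie in $[0,5M/\sqrt d]$. By (6.6), $\|N'\|\ge ad/6$.

Let $N''$ be the strictly lower triangular part of $N'$. Then (6.7) gives $\|N''\|\le\pi M\tau d/2\le2M/d$. Put $\lambda:=2M/(d\sin\theta)$. The disc with center $\lambda$ and radius $2M/d$ lies in $\Sigma_\theta$, so $\lambda I-N''$ is $\theta$-sectorial. Therefore $N'-N''+\lambda I$ is upper triangular and $\theta$-sectorial, with diagonal entries in $(0,5M/\sqrt d+\lambda]$. Since $\theta<\kappa\pi/2$, Lemma 3 yields
$$\frac{\sigma c}{12}d^\gamma=\frac{ad}6\le\|N'\|\le C\Big(\frac{5M}{\sqrt d}+\lambda\Big)d^\kappa+2\lambda\le C'Md^{\kappa-1/2},$$
with $C'$ independent of $d$. This is (6.5).

*Step 4: normalization.* Take $d$ so large that $2Q\subset\{u:|u|\le\varepsilon\}$ and $c'd^{\gamma-\kappa}>7/\varepsilon^2$. Multiply both $k$ and $T$ by $\varepsilon/(7\sqrt d)$. Then (a) holds, by Step 1. If a map $F$ as in (b) existed, then $(7\sqrt d/\varepsilon)F$ would satisfy the hypotheses of Step 2, for the original $k$, with $M=7\sqrt d/\varepsilon^2$. This contradicts (6.5). $\square$

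We shall verify the last two conditions in Theorem 6(b) by means of the following lemma.

**Lemma 7.** *Let $\Omega\subset\mathbb R^d$ be convex, $k\in C^1(\mathbb R^d)$, $\eta\in\mathbb R$ and $F,\tilde F\colon\Omega\to\mathbb R^d$. Suppose that $\tilde F$ is monotone and*
$$\langle u-u',\tilde Fu-Fu'\rangle+\eta\big(k(u)-k(u')\big)\ge0\qquad(u,u'\in\Omega).\tag{7.1}$$
*Then $F-\eta\nabla k$ is monotone.*

*Proof.* Let $u_0,u_1\in\Omega$, $w:=u_1-u_0$, $u_t:=u_0+tw$ and $0<t<1/2$. Add the inequalities (7.1) for the pairs $(u_t,u_0)$ and $(u_{1-t},u_1)$. Since $\langle w,\tilde Fu_t-\tilde Fu_{1-t}\rangle\le0$, we obtain
$$t\langle w,Fu_1-Fu_0\rangle+\eta\big(k(u_t)-k(u_0)+k(u_{1-t})-k(u_1)\big)\ge0 .$$
Divide by $t$ and let $t\to0$. $\square$

## OPERATORS WITH A PRESCRIBED DOMAIN

In this section and the next, $X$ and $Y$ are infinite dimensional Banach spaces, and $E:=X\times Y$ has the norm $(\|x\|^2+\|y\|^2)^{1/2}$. We identify $Y$ with $\{0\}\times Y$. Fix a normalized basic sequence $(e_m)_{m\ge1}$ in $Y$. By the Hahn–Banach theorem, it has biorthogonal functionals $e_m^*\in Y^*$ with $K:=\sup_m\|e_m^*\|<\infty$. Let $Y_0$ be the linear span of the $e_m$, without closure. For $h\colon X\to Y$, put
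$$D_h:=\{(x,h(x)+y):x\in X,\ y\in Y_0\}.$$
Clearly $D_h+Y=E$.

**Lemma 8.** *Let $W:=\{y^*\in Y^*:|\langle e_m,y^*\rangle|\le m\text{ for all }m\}$, and define $V\colon Y\to2^{Y^*}$ by*
$$G(V):=\{(y,y^*)\in Y_0\times W:\langle y,y^*\rangle=\sup\nolimits_W\langle y,\cdot\rangle\}.$$
*Then $D(V)=Y_0$, $V$ is maximal monotone, and $V$ is the subdifferential of the function $y\mapsto\sup_W\langle y,\cdot\rangle$.*

*Proof.* If $y=\sum_mt_me_m$ is a finite sum, then the supremum is attained at $\sum_mm\operatorname{sgn}(t_m)e_m^*$. So $D(V)=Y_0$. Since $G(V)$ lies in the graph of the stated subdifferential, it only remains to prove maximality.

Suppose that $\langle w-y,w^*-y^*\rangle\ge0$ for all $(y,y^*)\in G(V)$. Taking $(y,y^*)=\pm(te_m,me_m^*)$ and letting $t\to\infty$, we find that $w^*\in W$. Taking $y=0$ and $y^*\in W$ arbitrary, we find that $w^*$ maximizes $\langle w,\cdot\rangle$ on $W$.

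Fix an integer $l\ge\|w^*\|+1$. If $b^*\in Y^*$ has norm at most $1$ and vanishes at $e_1,\dots,e_l$, then $w^*\pm b^*\in W$, and so $\langle w,b^*\rangle=0$. Hence $w$ lies in the span of $e_1,\dots,e_l$, and $(w,w^*)\in G(V)$. $\square$

In particular, the subspace $X\times Y_0$ belongs to $\mathcal D_\partial(E)$.

**Lemma 9.** *Let $n\ge2$. For each $m\ge1$, let $\pi_m\colon X\to\mathbb R^{d_m}$ be linear with norm at most $1$, $k_m\in C_c^\infty(\mathbb R^{d_m})$, and $T_m\colon\mathbb R^{d_m}\to\mathbb R^{d_m}$ be continuous. Suppose that $|k_m|,|\nabla k_m|,|T_m|\le\varepsilon_m$, where $\sum_mm\varepsilon_m<\infty$, and that $T_m$ $n$-controls $k_m$ for all but finitely many $m$. Define*
$$h(x):=\sum_mk_m(\pi_mx)\,e_m.\tag{9.1}$$
*Then $h$ is of class $C^1$, both $\|h\|$ and $\|h'\|$ are bounded by $\sum_m\varepsilon_m$, and $D_h\in\mathcal D_n(E)$.*

*Proof.* The assertions about $h$ follow from the uniform convergence of (9.1) and of the differentiated series.

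Replace each of the finitely many exceptional $T_m$ by a multiple of the identity that $n$-controls $k_m$. The formula $Tx:=\sum_mm\,\pi_m^*T_m(\pi_mx)$ defines a continuous map from $X$ into $X^*$. Define $S$ by
$$G(S):=\Big\{\big((x,h(x)+y),\,(Tx-h'(x)^*y^*,\,y^*)\big):x\in X,\ (y,y^*)\in G(V)\Big\}.$$
Then $D(S)=D_h$.

For $n$ points of $G(S)$, with parameters $(x_i,y_i,y_i^*)$, the cyclic sum equals
$$\sum_i\langle x_{i+1}-x_i,Tx_i\rangle+\sum_i\sum_mr_{k_m}(\pi_mx_i,\pi_mx_{i+1})\langle e_m,y_i^*\rangle+\sum_i\langle y_{i+1}-y_i,y_i^*\rangle .$$
The last term is nonpositive, by Lemma 8. Since $|\langle e_m,y_i^*\rangle|\le m$, the first two terms together are at most
$$\sum_mm\Big[\sum_i\langle\pi_mx_{i+1}-\pi_mx_i,T_m(\pi_mx_i)\rangle+\sum_i|r_{k_m}(\pi_mx_i,\pi_mx_{i+1})|\Big]\le0 .$$
So $S$ is $n$-cyclically monotone.

Now suppose that $\big((x,h(x)+y),(x^*,y^*)\big)$, with $y\in Y$, can be added to $G(S)$ without destroying monotonicity. Comparison with the points of $G(S)$ that have the same $x$ gives $(y,y^*)\in G(V)$, by Lemma 8. Comparison with the point whose parameters are $(x+tw,y,y^*)$, where $w\in X$ and $t>0$, then gives
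$$\langle w,T(x+tw)-h'(x+tw)^*y^*-x^*\rangle\ge0 .$$
Letting $t\to0$, we conclude that $x^*=Tx-h'(x)^*y^*$. Thus $S$ is maximal monotone. $\square$

## THE DOM-DOM CONSTRAINT QUALIFICATION

Let $J:=\partial(\frac12\|\cdot\|^2)$ be the duality map of $E$. Thus $j^*\in Jz$ if and only if $\|j^*\|=\|z\|$ and $\langle z,j^*\rangle=\|z\|^2$. We collect the known results that we need.

**Theorem 10.**

(a) ([16], Theorem 3.) *If $g\in\Gamma(E)$ and $\operatorname{dom}g+Y$ is absorbing then, for some $R\ge1$, the set $\{v:g(v)\le R,\ \|v\|\le R\}+Y$ is a neighborhood of $0$.*

(b) ([16], Theorem 19 and Remark 21.) *If $E$ is reflexive and the maximal monotone operators $S_1,S_2$ satisfy* (0.2), *then $S_1+S_2+J(\cdot-z_0)$ is surjective for every $z_0\in E$.*

(c) ([2]; see also [16], Corollary 31.) *If $f_1,f_2\in\Gamma(E)$ satisfy* (0.3), *then $\partial(f_1+f_2)=\partial f_1+\partial f_2$.*

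(d) ([5].) *If $f\in\Gamma(E)$, then $D(\partial f)$ is dense in $\operatorname{dom}f$. If $f$ is also bounded below, then it has subgradients of arbitrarily small norm.*

The next lemma allows us to treat operators on reflexive spaces and functions on general spaces together.

**Lemma 11.** *Assume one of the following:*

(i) *$g\in\Gamma(E)$ and $U=\partial g$;*

(ii) *$E$ is reflexive, $U$ is maximal monotone and $g=\chi_U$.*

*Suppose that some translate of $\operatorname{dom}g+Y$ is absorbing. Then there exist $\bar x\in X$ and $\rho,R>0$ with the following two properties.*

(a) *If $\|x-\bar x\|<2\rho$, then there exists $v\in\{x\}\times Y$ such that $\|v\|\le R$ and*
$$\langle v-z,z^*\rangle\le R(1+\|z\|)\qquad\big((z,z^*)\in G(U)\big).\tag{11.1}$$

(b) *Let $\|x-\bar x\|<2\rho$, $X_1$ be a closed subspace of $X$, $z_0\in E$, $w^*\in E^*$ and $\alpha>0$. Then there exist $(z,z^*)\in G(U)$, $j^*\in J(z-z_0)$ and $b^*\in E^*$ such that*
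$$z\in(x+X_1)\times Y,\qquad\|b^*\|\le\alpha,\qquad z^*+j^*-w^*-b^*\in X_1^\perp\times\{0\}.$$

*Proof.* Apply Theorem 10(a) to a translate of $g$. This gives $\bar x,\rho,R$ such that, whenever $\|x-\bar x\|<2\rho$, some $v\in\{x\}\times Y$ satisfies $\|v\|\le R$ and $g(v)\le R$. In case (ii), (11.1) follows from the definition of $\chi_U$. In case (i), $\langle v-z,z^*\rangle\le g(v)-g(z)$ and $g$ has a continuous affine minorant, so (11.1) holds after $R$ is increased. This proves (a).

For (b), let $\iota$ be the indicator function of $(x+X_1)\times Y$. At each point of this set, $\partial\iota$ takes the value $X_1^\perp\times\{0\}$. By the first paragraph, $\operatorname{dom}g-\operatorname{dom}\iota$ is a neighborhood of $0$.

In case (ii), it follows from (0.1) that $U$ and $\partial\iota$ satisfy (0.2). So Theorem 10(b) gives the conclusion with $b^*=0$.

In case (i), the function $g+\iota+\frac12\|\cdot-z_0\|^2-w^*$ belongs to $\Gamma(E)$ and is bounded below. By Theorem 10(d), it has a subgradient $b^*$ of norm at most $\alpha$ at some point $z$. Two applications of Theorem 10(c) decompose $b^*$ in the required way. $\square$

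We come now to the main result.

**Theorem 12.** *Let $X$ and $Y$ be infinite dimensional Banach spaces, $E=X\times Y$, $n\in\{2,3,\dots\}\cup\{\infty\}$ and $\varepsilon>0$. There is a $C^1$ map $h\colon X\to Y$, with $\|h\|\le\varepsilon$ and $\|h'\|\le\varepsilon$ everywhere, that has the following properties.*

(a) *$D_h+Y=E$, and $D_h\in\mathcal D_{n'}(E)$ for every integer $n'$ with $2\le n'\le n$.*

(b) *If $f\in\Gamma(E)$ and $D(\partial f)\subset D_h$, then no translate of $\operatorname{dom}f+Y$ is absorbing.*

(c) *Suppose that $n<\infty$ and $E$ is reflexive. If $U$ is maximal monotone and $(n+1)$-cyclically monotone, and $D(U)\subset D_h$, then no translate of $\operatorname{dom}\chi_U+Y$ is absorbing.*

*Proof. Step 1: construction of $h$.* Split the positive integers into consecutive intervals $I_1,I_2,\dots$, where $I_s$ has $s$ elements. For $m\in I_s$, put
$$n_m:=\min(n,s+1),\qquad\varepsilon_m:=4^{-s}\varepsilon .$$
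Let $(d_m,k_m,T_m)$ be given by Theorem 6 for $n_m$ and $\varepsilon_m$, using the same triple for all $m\in I_s$.

Let $d$ be the common value of $d_m$ on $I_s$. By Dvoretzky's theorem [7], $X^*$ contains $2$-isomorphic copies of all Euclidean spaces. So there is a linear map $\Lambda\colon(\mathbb R^d)^{I_s}\to X^*$ with $|p|/2\le\|\Lambda p\|\le|p|$. Let $\pi_m\colon X\to\mathbb R^d$ $(m\in I_s)$ be the components of $\Lambda^*|_X$. Then
$$\sum_{m\in I_s}|\pi_mx|^2\le\|x\|^2\quad(x\in X),\qquad\|\pi_m^*p\|\ge\tfrac12|p|\quad(p\in\mathbb R^{d_m}).\tag{12.1}$$
By the second inequality and separation, the image under $\pi_m$ of the unit ball of $X$ contains the closed ball of radius $1/3$.

Define $h$ by (9.1). We have $\sum_m\varepsilon_m\le\varepsilon$ and $\sum_mm\varepsilon_m<\infty$. If $n'\le n$ is an integer, then $n_m\ge n'$ for all large $m$. So Lemma 9 gives (a) and the bounds on $h$.

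Suppose now that (b) or (c) fails. In the first case, put $U:=\partial f$. In both cases, $U$ is maximal monotone, it is $(n_m+1)$-cyclically monotone for every $m$, and $D(U)\subset D_h$. Moreover, Lemma 11 applies. Take $\bar x,\rho,R$ from that lemma. We shall write points of $E$ and $E^*$ as $z=(x,y)$ and $z^*=(x^*,y^*)$.

*Step 2: a category argument.* Put
$$O:=\{(z,y^*)\in E\times Y^*:\|x-\bar x\|<\rho\},$$
$$Z:=\{(z,y^*)\in O:(x^*,y^*)\in Uz\text{ for some }x^*\in X^*\}.$$
Lemma 11(b), with $x=\bar x$ and $X_1=\{0\}$, shows that $Z\ne\emptyset$.

Let $(z,z^*)\in G(U)$ and $\|x-\bar x\|<\rho$. Applying Lemma 11(a) at the points $x+w$ with $\|w\|\le\rho$, we obtain
$$\rho\|x^*\|\le R(1+\|z\|)+(R+\|z\|)\|y^*\| .$$
Thus, if a sequence $(z_i,y_i^*)$ in $Z$ converges in norm to $(z,y^*)\in O$, the corresponding $x_i^*$ are bounded. Let $x^*$ be a weak\* cluster point of them. The monotonicity inequalities pass to the limit, so $(x^*,y^*)\in Uz$ by maximality. Hence $Z$ is relatively closed in the open set $O$, and is therefore a Baire space.

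Since $D(U)\subset D_h$, every point of $Z$ satisfies, for some $l$,
$$\langle y,e_m^*\rangle=k_m(\pi_mx)\quad\text{for all }m\ge l.\tag{12.2}$$
For each $l$, this condition defines a closed subset of $Z$, and one of these subsets must have an interior point. So there exist $l\ge1$, $(z_0,z_0^*)\in G(U)$ with $\|x_0-\bar x\|<\rho$, and $t_0\in(0,1]$, such that
$$(z,z^*)\in G(U),\quad\|z-z_0\|\le t_0,\quad\|y^*-y_0^*\|\le3t_0\implies\text{(12.2) holds.}\tag{12.3}$$

*Step 3: choice of a block.* Choose $M>0$ so that, for all $t\ge0$,
$$R(1+\|z_0\|+t)+(R+\|z_0\|+t)(\|z_0^*\|+t+1)\le\frac\rho4M(1+t^2),\tag{12.4}$$
and put
$$r:=\min\Big(\frac\rho4,\frac{t_0^2}{2M+2}\Big).$$
Take $s$ so large that every $m\in I_s$ satisfies
$$m\ge l,\qquad\varepsilon_m+\frac{\|x_0\|}{\sqrt s}\le r,\qquad\frac{2MK}r\le\frac1{\varepsilon_m}.\tag{12.5}$$
By (12.1), we can fix $m\in I_s$ with $|\pi_mx_0|\le\|x_0\|/\sqrt s$. Write $k:=k_m$ and $\Omega:=\{u\in\mathbb R^{d_m}:|u|\le\varepsilon_m\}$. Then
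$$u\in\Omega\implies|u-\pi_mx_0|\le r.\tag{12.6}$$

*Step 4: solutions with prescribed $\pi_mx$.* Let $u\in\Omega$, $|\eta|\le r/K$ and $0<\alpha\le r$. By (12.6), there exists $x_u\in X$ with $\pi_mx_u=u$ and $\|x_u-x_0\|\le3r<\rho$. Apply Lemma 11(b) at $x_u$, with $X_1:=\ker\pi_m$ and $w^*:=z_0^*+(0,\eta e_m^*)$. We obtain $(z,z^*)\in G(U)$, $j^*\in J(z-z_0)$, $p\in\mathbb R^{d_m}$ and $b^*\in E^*$ such that
$$\pi_mx=u,\qquad z^*+j^*=z_0^*+(\pi_m^*p,\eta e_m^*)+b^*,\qquad\|b^*\|\le\alpha.\tag{12.7}$$
We claim that
$$\|z-z_0\|\le t_0,\qquad|p|\le2M,\qquad\langle y,e_m^*\rangle=k(u).\tag{12.8}$$

Put $t:=\|z-z_0\|=\|j^*\|$. Since $2r\le1$, (12.7) gives $\|z^*-(\pi_m^*p,0)\|\le\|z_0^*\|+t+1$. Let $w\in X$ with $\|w\|\le\rho$, and take $v$ from Lemma 11(a) at the point $x_0+w$. By (11.1) and (12.4),
$$\langle\pi_mx_0-u,p\rangle+\langle w,\pi_m^*p\rangle=\langle v-z,(\pi_m^*p,0)\rangle\le\frac\rho4M(1+t^2).$$
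By (12.1) and (12.6), the supremum of the left side over $w$ is at least $(\rho/2-r)|p|\ge\rho|p|/4$. Therefore $|p|\le M(1+t^2)$.

Next, the monotonicity of $U$, with (12.6) and (12.7), gives
$$t^2=\langle z-z_0,j^*\rangle\le\langle z-z_0,z^*+j^*-z_0^*\rangle\le r|p|+2rt\le r(M+1)(1+t^2)\le\frac{t_0^2+t^2}2 .$$
So $t\le t_0\le1$, and hence $|p|\le2M$. Finally, (12.7) gives $\|y^*-y_0^*\|\le t+2r\le3t_0$. Thus (12.3) applies, and (12.8) is proved.

*Step 5: the contradiction.* For each $(u,\eta)$ and each integer $\nu\ge1$, make a choice as in Step 4 with $\alpha=r/\nu$. Let $F_\eta(u)$ be the limit of the resulting vectors $p$ along a fixed free ultrafilter on the positive integers. By (12.8), $|F_\eta|\le2M$.

The operator $U+J(\cdot-z_0)$ is $(n_m+1)$-cyclically monotone. Write out this fact for the points chosen for $n_m+1$ pairs $(u_i,\eta_i)$ and a common $\nu$, and substitute (12.7) and (12.8). The terms containing $z_0^*$ cancel. The terms containing the $b_i^*$ tend to $0$ as $\nu\to\infty$, because the $z_i$ stay bounded. In the limit,
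$$\sum_i\langle u_{i+1}-u_i,F_{\eta_i}(u_i)\rangle+\sum_i\eta_i\big(k(u_{i+1})-k(u_i)\big)\le0.\tag{12.9}$$
Taking all the $\eta_i$ equal shows that each $F_\eta$ is $(n_m+1)$-cyclically monotone. Taking the first pair to be $(u,\eta)$ and all the others to be $(u',0)$ gives (7.1) with $\tilde F=F_\eta$ and $F=F_0$. By Lemma 7, both maps $F_0\pm(r/K)\nabla k$ are monotone on $\Omega$.

So $F:=(K/r)F_0$ is $(n_m+1)$-cyclically monotone on $\Omega$, and $F\pm\nabla k_m$ are monotone. By (12.5), $|F|\le1/\varepsilon_m$. This contradicts Theorem 6(b), and proves (b) and (c). $\square$

The questions raised in the introduction can now be answered.

**Corollary 13.** *Let $E=X\times Y$ be as above and $n\ge2$ be an integer. There are maximal monotone operators $S_1,S_2$ on $E$ such that $S_1$ is $n$-cyclically monotone, $S_2$ is the normal cone of $Y$, $D(S_1)-D(S_2)=E$, and:*

(a) *No $f\in\Gamma(E)$ satisfies* (0.4) *for $S=S_1$, and no $f_1,f_2\in\Gamma(E)$ satisfy* (0.5).

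(b) *If $E$ is reflexive, $U_1,U_2$ are maximal monotone, $D(U_i)\subset D(S_i)$ for $i=1,2$, and $U_1$ is $(n+1)$-cyclically monotone, then $U_1,U_2$ do not satisfy the dom-dom constraint qualification.*

*Proof.* Take $S_1$ with domain $D_h$, as in Theorem 12(a). Since $D(S_2)=Y$, we have $D(S_1)-D(S_2)=E$.

If (0.4) held, then $\operatorname{dom}f+Y=E$. If (0.5) held, then $\operatorname{dom}f_2\subset Y$ by Theorem 10(d), so $\operatorname{dom}f_1+Y$ would be absorbing. Both contradict Theorem 12(b).

For (b), fix $(z,z^*)\in G(U_2)$. Since $D(U_2)\subset Y$, maximality gives $z^*+Y^\perp\subset U_2z$. By the definition of $\chi_{U_2}$, this forces $\operatorname{dom}\chi_{U_2}\subset Y$. Now use Theorem 12(c). $\square$

## THE HIERARCHY OF DOMAINS

In this last section, $E$ is again a general Banach space. We pass from a closed subspace $F$ to $E$ by means of [16], Lemma 25. For a monotone operator $S$ on $E$ with $D(S)\subset F$, define $(S|_F)z:=\{z^*|_F:z^*\in Sz\}$. That lemma states that $S$ is maximal monotone if and only if $S|_F$ is maximal monotone on $F$ and $Sz+F^\perp=Sz$ for all $z$.

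**Corollary 14.** *Suppose that a closed subspace $F$ of $E$ is isomorphic to the product of two infinite dimensional Banach spaces. Then*
$$\mathcal D_\partial(E)\subsetneq\bigcap_{n\ge2}\mathcal D_n(E).$$
*If $F$ is also reflexive, then $\mathcal D_{n+1}(E)\subsetneq\mathcal D_n(E)$ for every $n\ge2$, so that* (0.6) *holds.*

*Proof.* By the quoted lemma and the Hahn–Banach theorem, $S\mapsto S|_F$ is a bijection from the maximal monotone operators on $E$ with domain in $F$ onto the maximal monotone operators on $F$. It preserves domains and cyclic sums, and hence, by [14], the property of being a subdifferential. We may therefore assume that $E=F=X\times Y$.

Theorem 12(a) and (b), with $n=\infty$, give a set that lies in every $\mathcal D_{n'}(E)$ but not in $\mathcal D_\partial(E)$. Now let $E$ be reflexive and $n$ be finite. If $U$ is maximal monotone and $D(U)=D_h$, then $\operatorname{dom}\chi_U+Y=E$, by (0.1). So Theorem 12(a) and (c) give $D_h\in\mathcal D_n(E)\setminus\mathcal D_{n+1}(E)$. $\square$

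The first hypothesis of Corollary 14 says exactly that $E$ is infinite dimensional and is not hereditarily indecomposable in the sense of Gowers and Maurey [9]. Both hypotheses hold for $\ell^p$ and $L^p[0,1]$ with $1<p<\infty$. They also hold for $L^1[0,1]$, $C[0,1]$ and $\ell^\infty$, since these spaces contain copies of $\ell^2$.

**Remark 15.** The map $(x,y)\mapsto(x,y+h(x))$ is a $C^1$ diffeomorphism of $X\times Y$, within $\varepsilon$ of the identity in the $C^1$ norm. It carries the subspace $X\times Y_0$, which is the domain of a subdifferential, onto $D_h$. So no invariant of $C^1$ diffeomorphisms can tell our examples apart. If $X=Y=\ell^2$ and $(e_m)$ is the usual basis, then all of them are dense.

**Remark 16.** We leave three questions open.

First, reflexivity enters Theorem 12(c) only through Theorem 10(b), which is the surjectivity statement behind the sum theorem of [16]. The sum theorem is now known to fail in some nonreflexive spaces (Yang [19]; see also Boţ [4]). We do not know whether the families $\mathcal D_n(E)$ are distinct for $E=c_0$ or $E=\ell^1$.

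Second, our construction says nothing about hereditarily indecomposable spaces.

Third, each $D_h$ does contain some subdifferential domains, for instance its intersections with the translates of $Y$. We do not know whether the domain of a maximal monotone operator on a Hilbert space can have more than one point and yet contain no subdifferential domains other than singletons.

## REFERENCES

1. E. Asplund, *A monotone convergence theorem for sequences of nonlinear mappings*, Proc. Sympos. Pure Math. **18**, Part 1, Amer. Math. Soc., 1970, pp. 1–9.
2. H. Attouch and H. Brézis, *Duality for the sum of convex functions in general Banach spaces*, Aspects of Mathematics and its Applications, Elsevier, 1986, pp. 125–133.
3. S. Bartz, H. H. Bauschke, J. M. Borwein, S. Reich and X. Wang, *Fitzpatrick functions, cyclic monotonicity and Rockafellar's antiderivative*, Nonlinear Anal. **66** (2007), 1198–1223.
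4. R. I. Boţ, *Failure of Rockafellar's sum conjecture via an explicit non-(FPV) operator*, arXiv:2609.13906 (2026).
5. A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc. **16** (1965), 605–611.
6. M. Coodey and S. Simons, *The convex function determined by a multifunction*, Bull. Austral. Math. Soc. **54** (1996), 87–97.
7. A. Dvoretzky, *Some results on convex bodies and Banach spaces*, Proc. Internat. Sympos. Linear Spaces (Jerusalem, 1960), 1961, pp. 123–160.
8. I. C. Gohberg and M. G. Kreĭn, *Theory and Applications of Volterra Operators in Hilbert Space*, Amer. Math. Soc., 1970.
9. W. T. Gowers and B. Maurey, *The unconditional basic sequence problem*, J. Amer. Math. Soc. **6** (1993), 851–874.
10. A. McIntosh, *On the comparability of $A^{1/2}$ and $A^{\ast1/2}$*, Proc. Amer. Math. Soc. **32** (1972), 430–434.
11. G. J. Minty, *On the maximal domain of a "monotone" function*, Michigan Math. J. **8** (1961), 135–137.
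12. S. M. Moffat, W. M. Moursi and X. Wang, *Nearly convex sets: fine properties and domains or ranges of subdifferentials of convex functions*, Math. Program. **160** (2016), 193–223; arXiv:1507.07145.
13. R. T. Rockafellar, *Local boundedness of nonlinear, monotone operators*, Michigan Math. J. **16** (1969), 397–407.
14. R. T. Rockafellar, *On the maximal monotonicity of subdifferential mappings*, Pacific J. Math. **33** (1970), 209–216.
15. R. T. Rockafellar, *On the virtual convexity of the domain and range of a nonlinear maximal monotone operator*, Math. Ann. **185** (1970), 81–90.
16. S. Simons, *Sum theorems for monotone operators and convex functions*, Trans. Amer. Math. Soc. **350** (1998), 2953–2972.
17. S. Simons, *Pairs of monotone operators*, Trans. Amer. Math. Soc. **350** (1998), 2973–2980.
18. L. Veselý and L. Zajíček, *Delta-convex mappings between Banach spaces and applications*, Dissertationes Math. **289** (1989).
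19. W. Yang, *Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification*, arXiv:2609.10487 (2026).
20. E. H. Zarantonello, *Dense single-valuedness of monotone operators*, Israel J. Math. **15** (1973), 158–166.
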